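\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secex}[secthm]{Example}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secasm}[secthm]{Assumption}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cN}{{\cal N}}
\newcommand{\ri}{{\rm i}}
\def\red{\hfill $\lhd$}

\begin{document}
\title{Krasovskii Passivity Based Control with an Adaptive Gain: Conditions for Global Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Krasovskii passivity based controller of Kawano, Kosaraju, and Scherpen is locally stabilizing under a detectability condition that involves every constant input and depends on the tuning. We add one scalar adaptive gain and show that, for a storage function that is positive definite at the nominal input, a tuning-free detectability condition at this single input suffices. Under two boundedness conditions, a suitable adaptation makes the convergence global for every constant measurement offset. Our detectability condition is also necessary for any equilibrium preserving feedback of the same output to achieve this. Radial unboundedness of the storage function is not required: the equivalence holds for all differentially passive systems whose metric is complete and of nonpositive curvature. For constant positive definite metrics, the controller needs no plant data other than the nominal input.
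\end{abstract}

\section{Introduction}
Passivity based control (PBC) is most easily applied when the operating point minimizes the stored energy. For power converters and many other systems it does not. One may then shift the storage function~\cite{JOG:07}, which requires knowledge of the equilibrium state, or pass to variations and velocities, as in differential passivity~\cite{Schaft:13}, $\delta$-passivity~\cite{FS:13}, and Krasovskii passivity~\cite{KKS}.

Generalizing the converter controllers of~\cite{KCS,CLK}, Kawano, Kosaraju, and Scherpen~\cite[Theorem~3.1]{KKS} stabilize a Krasovskii passive system by a linear second order filter that uses only the passive output $y_K$ and the nominal input $u^*$. Their result is local. Its detectability hypothesis concerns the motions of the plant under \emph{all} constant inputs and changes with the controller gain. The later stabilization results~\cite[Proposition~2.4, Theorem~4.3]{KMC}, which include sampled-data control, keep this type of hypothesis. Their non-local statements, like the consensus result~\cite[Theorem~4.2]{KCFS}, assume a compact positively invariant set.

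These restrictions reflect real obstructions. A constant nonzero $y_K$ can hold the controller at a wrong input forever. Moreover, the natural storage function, the squared norm of the velocity, is often not radially unbounded. We show in Section~\ref{sec:Ex} that the global convergence asserted in~\cite[Section~IV]{KKS} for the DC-Zeta converter fails for every choice of gains.

We multiply $y_K$ by a scalar gain that decreases as the controller spends effort. This leads to the following contributions:
\begin{itemize}
\item one theorem contains the passivity and asymptotic stability statements of~\cite[Theorem~3.1]{KKS} for positive definite gains, and allows detectability to be imposed at $u=u^*$ only;
\item if the storage function is positive definite at $u^*$, two boundedness conditions hold, and the gain decreases fast enough, then convergence is global for every constant offset in $y_K$;
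\item no equilibrium preserving feedback of $y_K$ achieves this without our detectability condition;
\item for differentially passive systems with a complete metric of nonpositive curvature, detectability is the only hypothesis left on the plant;
\item for a constant positive definite metric and at most five states, a nonsingular and stabilizable linearization already implies that all solutions converge, exponentially if there is no offset, under a plant-independent controller;
\item we give a plant that our controller stabilizes globally, whereas no controller in a broad class of passive ones does.
\end{itemize}

Decreasing a gain adaptively is an idea from low-gain integral control of stable linear plants~\cite{LT:97,FLR:03}. Here the plant is nonlinear and may be lossless, so that the damping vanishes together with the gain, while each decrease of the gain injects energy. Balancing these two effects is the main part of the proof. Output feedback results for dissipative state-affine systems, based on a model-dependent observer, can be found in~\cite{SBASG}.

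Section~\ref{sec:PP} introduces the conditions on the plant and examines them for differentially passive systems. Section~\ref{sec:PBC} presents the controller and the converse result. Section~\ref{sec:Ex} treats the DC-Zeta converter, and Section~\ref{sec:con} lists open questions.

{\it Notation:} We write $\bR_+=[0,\infty)$, $|x|$ for the Euclidean norm, and $|x|_P^2=x^\top Px$. Positive (semi)definiteness of a symmetric matrix is written $P\succ0$ ($P\succeq0$). The upper right Dini derivative is $D^+$. Unspecified positive constants $c,C$ may change from line to line but do not depend on time.

\section{Analysis of Detectability and Boundedness Properties}\label{sec:PP}
\subsection{Preliminaries}
Let $f:\bR^n\times\bR^m\to\bR^n$ be of class $C^1$ with $f(x^*,u^*)=0$. We study the plant $\dot x=f(x,u)$ through its extended system
\begin{align}\label{eq:esys}
\dot x=f(x,u),\quad \dot u=u_K,\quad y_K=h_K(x,u),
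\end{align}
and abbreviate
\begin{align*}
w:=u-u^*,\quad \eta:=(w,u_K),\quad f_*(x):=f(x,u^*).
\end{align*}
The plant is \emph{input-affine} if $f(x,u)=f_*(x)+g(x)w$. This is assumed only where stated. Krasovskii passivity, in the form of~\cite[Proposition~2.12]{KKS}, is assumed throughout.

\begin{secasm}\label{asm:KP}
There is a class $C^1$ function $S_K:\bR^n\times\bR^m\to\bR_+$ with $S_K(x^*,u^*)=0$ such that
\begin{align*}
y_1:=\frac{\partial S_K}{\partial x}f(x,u)\le0,\qquad \frac{\partial S_K}{\partial u}=h_K^\top(x,u)
\end{align*}
for all $(x,u)$. We put $V(x):=S_K(x,u^*)$. \red
\end{secasm}

Thus $\dot S_K=y_1+y_K^\top u_K$. The controller of~\cite[Theorem~3.1]{KKS} is
\begin{align}\label{eq:old}
K_1\dot u_K=\nu_1-K_2u_K-K_3w-y_K,
\end{align}
where $\nu_1$ is an external input. We always take $K_1,K_2,K_3\succ0$; the singular gains that~\cite{KKS} also allows are not considered. Since $h_K$ is only continuous, closed-loop solutions need not be unique, and our statements apply to every maximal solution.

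\subsection{Detectability at a Single Input}
\begin{secdefn}\label{def:det}
Let $\epsilon\ge0$. The plant is \emph{$\epsilon$-detectable} if every bounded solution of~\eqref{eq:esys} on $\bR_+$ along which $u$ and $y_K$ are constant and
\begin{align*}
y_1=0,\qquad K_3w+\epsilon y_K=0
\end{align*}
satisfies $u=u^*$ and $x(t)\to x^*$. \red
\end{secdefn}

The hypothesis of~\cite[Theorem~3.1(c)]{KKS} is $1$-detectability, imposed there on unbounded solutions as well. We are mainly interested in $0$-detectability, which for bounded solutions reads
\begin{align*}
u\equiv u^*,\ \ y_1\equiv0,\ \ y_K\equiv{\rm const}\ \implies\ x(t)\to x^*.
\end{align*}
It involves neither the gains nor any input other than $u^*$. The next proposition identifies it with the hypothesis of the shifted PBC in~\cite[Theorem~3.3(c)]{KKS}, a controller that measures a different output.

\begin{secprop}
Let the plant be input-affine, let $S_K$ be of class $C^2$, and put $y:=((\partial V/\partial x)g)^\top$. The plant is $0$-detectable if and only if every bounded solution with $u\equiv u^*$, $y_1\equiv0$, and $y\equiv0$ tends to $x^*$.
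\end{secprop}
\begin{IEEEproof}
If $y_1(x,u^*)=0$, then $u^*$ maximizes $y_1(x,\cdot)$. At such a point,
\begin{align*}
0=\Big(\frac{\partial y_1}{\partial u}\Big)^\top=\frac{\partial h_K}{\partial x}f_*(x)+y.
\end{align*}
Hence $\dot y_K=-y$ along every solution with $u\equiv u^*$ and $y_1\equiv0$.
\end{IEEEproof}

\subsection{Boundedness Conditions and Gain Functions}
For $r,s\ge0$, let $\cR(r,s)$ be the set of all states $x(T)$, $T\ge0$, reached by solutions of~\eqref{eq:esys} with continuous $u_K$ and
\begin{align*}
|x(0)-x^*|+|w(0)|\le r,\qquad \int_0^T|\eta|\,dt\le s.
\end{align*}
Such solutions satisfy $|w|\le r+s$. The global results use the following two conditions.

\begin{secasm}\label{asm:B}\mbox{}
\begin{itemize}
\item[(B1)] Every set $\cR(r,s)$ is bounded.
\item[(B2)] A solution of~\eqref{eq:esys} on $\bR_+$ is bounded whenever $u(t)\to u^*$ and $V(x(t))$ is bounded. \red
\end{itemize}
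\end{secasm}

Condition (B1) is a variant of the bounded energy bounded state property of~\cite{ASW:00}. Condition (B2) is trivial if $V$ is radially unbounded. If in addition the plant is input-affine and $|(\partial V/\partial x)g|\le C(1+V)$, then $\dot V\le C(1+V)|w|$, so (B1) holds as well. Under (B1), the function
\begin{align*}
\rho(r,s):=1+\sup\{|h_K(x,u)|:\ &x\in\cR(r,s),\\ &|u-u^*|\le r+s\}
\end{align*}
is finite and nondecreasing in both arguments.

\begin{secdefn}
A \emph{gain function} is a nonincreasing class $C^1$ function $\Gamma:\bR_+\to(0,\infty)$ such that $\sqrt\Gamma$ is convex. Its limit at infinity is denoted by $\gamma_\infty$. It is \emph{fast} if $\gamma_\infty=0$ and $\sup_s\Gamma(s)\rho(r,s)^3<\infty$ for every $r$. \red
\end{secdefn}

For a gain function, $\Gamma$ and $\Gamma^{2/3}$ are convex, so their derivatives tend monotonically to zero.

\begin{secprop}\label{prop:fast}
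Under (B1), a fast gain function exists.
\end{secprop}
\begin{IEEEproof}
Choose a continuous nondecreasing $\bar\rho$ with $\bar\rho(s)\ge\rho(s,s)$, and define
\begin{align*}
\sqrt{\Gamma(s)}:=\int_s^\infty e^{-t}\bar\rho(t)^{-3/2}\,dt.
\end{align*}
This function is positive, decreasing, convex, and of class $C^1$. For $s\ge r$ we have $\Gamma(s)\rho(r,s)^3\le e^{-2s}$.
\end{IEEEproof}

\subsection{Differential Passivity and Boundedness}
We now consider differential passivity with a positive definite storage function, in the form of~\cite[Proposition~2.7]{KKS}.

\begin{secasm}\label{asm:DP}
The plant is input-affine, and there is a smooth complete Riemannian metric $M(x)\succ0$ on $\bR^n$ such that, with $F:=\partial f/\partial x$,
\begin{align*}
Q(x,u):=-\frac12\Big(\sum_{k=1}^n\frac{\partial M}{\partial x_k}f_k+MF+F^\top M\Big)\succeq0
\end{align*}
for all $(x,u)\in\bR^n\times\bR^m$. \red
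\end{secasm}

By~\cite[Theorem~2.9]{KKS}, or by differentiation, Assumption~\ref{asm:KP} then holds with
\begin{align}\label{eq:SK}
S_K=\tfrac12|f|_M^2,\quad y_K=g^\top Mf,\quad y_1=-f^\top Qf.
\end{align}
This choice is understood whenever Assumption~\ref{asm:DP} is made. A constant $M\succ0$ is complete and has zero curvature. Even in that case $V$ may be bounded, as $\dot x=-\tanh x+u$ shows.

\begin{secthm}\label{thm:geo}
Under Assumption~\ref{asm:DP}, the following hold.
\begin{itemize}
\item[(a)] Condition (B1) is satisfied.
\item[(b)] Condition (B2) is satisfied if the sectional curvature of $M$ is nonpositive and $x^*$ is the only zero of $f_*$.
\item[(c)] Let $\gamma_0,\kappa>0$. If the sectional curvature is bounded, then $\Gamma(s)=\gamma_0e^{-(1+s)^2}$ is fast. If $M$ is constant, then $\Gamma(s)=\gamma_0e^{-\kappa s}$ is fast.
\end{itemize}
\end{secthm}
\begin{IEEEproof}
Write $\langle\cdot,\cdot\rangle$ for the metric, $\ell(x)$ for the distance from $x^*$ to $x$, and $\|g(x)\|:=\max_{|w|=1}|g(x)w|_M$. By the Hopf--Rinow theorem~\cite{dC:92}, minimizing geodesics exist and the sublevel sets of $\ell$ are compact. Along any geodesic $\pi$,
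\begin{align}\label{eq:mono}
\langle f(\pi,u),\pi'\rangle'=-(\pi')^\top Q(\pi,u)\pi'\le0.
\end{align}
The left-hand side is affine in $u\in\bR^m$. Hence $\langle g_k(\pi),\pi'\rangle$ is constant for each column $g_k$ of $g$; that is, $g_k$ is a Killing field.

(a) Let $\tau_*$ be the unit tangent at $x\ne x^*$ of a minimizing geodesic from $x^*$ to $x$, and put $\beta:=\|g(x^*)\|$. The first variation formula and~\eqref{eq:mono} give
\begin{align}\label{eq:ell}
D^+\ell\le\langle f_*(x),\tau_*\rangle+\beta|w|\le\beta|w|.
\end{align}
The bound $D^+\ell\le\beta|w|$ also holds at $x^*$. Therefore $\ell\le C_r+\beta s$ on $\cR(r,s)$, where $C_r$ denotes constants independent of $s$.

(b) We adapt a coercivity estimate for monotone operators; compare~\cite{Brezis:73}. By the Cartan--Hadamard theorem, geodesics between two points are unique and depend continuously on them, and $\mathcal B:=\{\ell\le1\}$ is a ball in normal coordinates. Put $\delta:=\frac12\min_{\partial\mathcal B}|f_*|_M>0$. Fix $x$ with $\ell(x)\ge2$. For $p\in\mathcal B$, let $e(p)$ and $\tau_p$ be the initial and final unit tangents of the geodesic from $p$ to $x$.

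On $\partial\mathcal B$ we have $|f_*|_M\ge2\delta$ and, by~\eqref{eq:mono}, $\langle f_*,\nabla\ell\rangle\le0$. So the linear homotopies from $f_*+\delta e$ to $f_*$, and from $f_*$ to the inward radial field $-\nabla\ell$, have no zero on $\partial\mathcal B$. Hence $f_*+\delta e$ has Brouwer degree $(-1)^n$ and vanishes at some $p\in\mathcal B$. By~\eqref{eq:mono},
\begin{align*}
\langle f_*(x),\tau_p\rangle\le\langle f_*(p),e(p)\rangle=-\delta.
\end{align*}
Let $\ell=\ell(x)$, and let $\ell_p\ge\ell-1$ be the distance from $p$ to $x$. The cosine inequality of nonpositive curvature~\cite[Chapter~12]{dC:92} gives
\begin{align*}
1\ge\ell(p)^2\ge\ell^2+\ell_p^2-2\ell\ell_p\langle\tau_*,\tau_p\rangle\ge\ell\ell_p|\tau_*-\tau_p|_M^2.
\end{align*}
Thus $|\tau_*-\tau_p|_M\le1/(\ell-1)$, and~\eqref{eq:ell} yields
\begin{align*}
D^+\ell\le-\delta+\frac{\sqrt{2V(x)}}{\ell-1}+\beta|w|\qquad\text{if }\ell\ge2.
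\end{align*}
If $V$ is bounded along a solution and $w\to0$, the right-hand side is negative whenever $t$ and $\ell$ are large. Hence $\ell$ is bounded.

(c) Both functions are gain functions. Let $\bar g$ be the maximum of $\|g\|$ on $\{\ell\le C_r+\beta s\}$. Along the solutions defining $\cR(r,s)$, we have $\dot S_K\le\bar g\sqrt{2S_K}|u_K|$ and hence $|f|_M\le C_r+s\bar g$. Changing $u$ within $|w|\le r+s$ changes $f$ by at most $2(r+s)\bar g$. Therefore
\begin{align*}
\rho(r,s)\le1+\bar g\,\big(C_r+(2r+3s)\bar g\big).
\end{align*}
A Killing field satisfies the Jacobi equation along every geodesic from $x^*$. For bounded curvature, Gronwall's inequality gives $\bar g\le C_re^{Cs}$. For constant $M$, the Jacobi equation gives
\begin{align}\label{eq:affine}
g_k(x)=g_k(x^*)+J_k(x-x^*)
\end{align}
with $MJ_k$ skew-symmetric, so $\bar g\le C_r(1+s)$. Both claims follow.
\end{IEEEproof}

\subsection{Differential Passivity and Detectability}
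For a constant metric, $0$-detectability can often be read off from $F_*:=F(x^*,u^*)$ and $G_*:=g(x^*)$. We call $F_*$ \emph{nonresonant} if it has no three eigenvalues $\ri\omega_1$, $\ri\omega_2$, $\ri(\omega_1+\omega_2)$ with $0<\omega_1<\omega_2$. This is automatic for $n\le5$.

\begin{secprop}\label{prop:test}
Let Assumption~\ref{asm:DP} hold with constant $M$. Suppose that $F_*$ is nonsingular, that $(F_*,G_*)$ is stabilizable, and that $F_*$ is nonresonant or $g$ is constant. Then the plant is $0$-detectable.
\end{secprop}
\begin{IEEEproof}
Choose coordinates with $x^*=0$ and $M=I$. The flow $\phi_t$ of $f_*$ is nonexpansive by~\eqref{eq:mono}. Take a solution with $u\equiv u^*$ and constant $y_K$, and let $p$ be one of its limit points. We must show that $p=0$.

The first step is a standard argument for contraction semigroups~\cite{DS:73}. Both $y_K$ and the norm are constant along $\phi_t(p)$. For $0<s<1$,
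\begin{align*}
|\phi_t(sp)|\le s|p|,\qquad|\phi_t(p)-\phi_t(sp)|\le(1-s)|p|.
\end{align*}
Equality in the triangle inequality forces $\phi_t(sp)=s\phi_t(p)$. Dividing by $s$ and letting $s\to0$ gives $\phi_t(p)=e^{F_*t}p$.

Since $F_*+F_*^\top\preceq0$, the relation $F_*e=\ri\omega e$ implies $F_*^\top e=-\ri\omega e$. Stabilizability therefore gives $G_*^\top e\ne0$ for every such eigenvector. Moreover, the orthogonal complement of all these eigenvectors is $F_*$-invariant, and $F_*$ is Hurwitz on it. As $|e^{F_*t}p|$ is constant, it follows that
\begin{align*}
\phi_t(p)=\sum_{\omega\ne0}e^{\ri\omega t}p_\omega,\qquad F_*p_\omega=\ri\omega p_\omega.
\end{align*}
Suppose $p\ne0$, and let $\omega>0$ be the largest frequency with $p_\omega\ne0$. By~\eqref{eq:affine}, the coefficient of $e^{\ri\omega t}$ in the $k$th entry of $y_K=g^\top\dot x$ is
\begin{align*}
\ri\omega\,g_k(0)^\top p_\omega+\sum_{\omega_1+\omega_2=\omega}\ri\omega_2\,(J_kp_{\omega_1})^\top p_{\omega_2}.
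\end{align*}
By maximality of $\omega$, only positive $\omega_1,\omega_2$ contribute. The term with $\omega_1=\omega_2$ vanishes since $J_k$ is skew-symmetric. The other terms vanish by nonresonance or because $J_k=0$. Since $y_K$ is constant, we obtain $G_*^\top p_\omega=0$, a contradiction.
\end{IEEEproof}

\section{Adaptive Passivity based Controller Designs}\label{sec:PBC}
\subsection{Krasovskii Passivity based Controllers}
Let the measured signal be $y_K+d$, where $d\in\bR^m$ is an unknown constant offset. For a gain function $\Gamma$, we propose the controller
\begin{align}\label{eq:con}
\left\{\begin{array}{l}
K_1\dot u_K=\nu_1-K_2u_K-K_3w-\Gamma(\sigma)(y_K+d),\\[1mm]
\dot\sigma=|\eta|,\qquad\sigma(0)\ge0.
\end{array}\right.
\end{align}
For $\Gamma\equiv1$ and $d=0$ it reduces to~\eqref{eq:old}. A closed-loop solution is said to \emph{converge} if it exists on $\bR_+$ and $(x,u,u_K)\to(x^*,u^*,0)$. The adaptation variable $\sigma$ is not required to be bounded.

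Along a solution, put $\gamma:=\Gamma(\sigma)$ and
\begin{align*}
&H(\eta):=\tfrac12|w|_{K_3}^2+\tfrac12|u_K|_{K_1}^2,\qquad\chi=(z,\zeta):=\eta/\gamma,\\
&U:=S_K+d^\top w,\qquad E:=U+H(\eta)/\gamma=U+\gamma H(\chi).
\end{align*}
Let $\nu_1=0$. The derivative of $H(\eta)$ is $-|u_K|_{K_2}^2-\gamma(y_K+d)^\top u_K$, so
\begin{align}\label{eq:E}
\dot E=y_1-\gamma|\zeta|_{K_2}^2-\dot\gamma H(\chi).
\end{align}
The last term is nonnegative and is the energy injected by the adaptation. To bound it, write $\dot\eta=A\eta-\gamma B(y_K+d)$, where
\begin{align*}
A=\begin{bmatrix}0&I\\-K_1^{-1}K_3&-K_1^{-1}K_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\K_1^{-1}\end{bmatrix}.
\end{align*}
Since $A$ is Hurwitz, there are $P\succeq I$ and $a,b>0$ such that $N:=|\eta|_P$ satisfies
\begin{align}\label{eq:N}
\dot N\le-2aN+ab\gamma|y_K+d|\qquad\text{whenever }N>0.
\end{align}
Put $c_0:=2b^2\max_{|\chi|=1}H(\chi)$.

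\begin{seclem}\label{lem}
Let $\nu_1=0$, and let $\theta:\bR_+\to(0,\infty)$ be of class $C^1$. Suppose that a closed-loop solution satisfies
\begin{align*}
b\gamma|y_K+d|\le\theta(\sigma),\qquad|\theta'(\sigma)|\le a
\end{align*}
on a time interval starting at $t_0$. On this interval, the following hold.
\begin{itemize}
\item[(a)] Once $N\le\theta(\sigma)$ holds, it continues to hold. Until then, $\sigma\le\sigma(t_0)+N(t_0)/a$.
\item[(b)] If $\theta=bL\Gamma$ for a constant $L>0$, then
\begin{align*}
U(t)\le U(t_0)+LN(t_0)/a+c_0L^2\gamma(t_0).
\end{align*}
\end{itemize}
\end{seclem}
\begin{IEEEproof}
Whenever $N>\theta(\sigma)$, inequality~\eqref{eq:N} gives $\dot N\le-aN\le-a\dot\sigma$. Both $N-\theta(\sigma)$ and $N+a\sigma$ are then nonincreasing, which proves (a).

In (b) we have $|y_K+d|\le L$, hence $\dot U\le L\dot\sigma$. So $U$ increases by at most $LN(t_0)/a$ up to the first time $t_1$ at which $N\le\theta(\sigma)$. For $t\ge t_1$ we have $|\chi|\le bL$, hence $H(\chi)\le c_0L^2/2$. By~\eqref{eq:E},
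\begin{align*}
U(t)\le E(t)&\le E(t_1)+\tfrac12c_0L^2\gamma(t_1)\\
&\le U(t_1)+c_0L^2\gamma(t_1).
\end{align*}
Since $\gamma(t_1)\le\gamma(t_0)$, (b) follows.
\end{IEEEproof}

The main result is the following.

\begin{secthm}\label{thm:main}
Let Assumption~\ref{asm:KP} hold, let $K_1,K_2,K_3\succ0$, and let $\Gamma$ be a gain function. Consider the closed-loop system~\eqref{eq:esys},~\eqref{eq:con}.
\begin{itemize}
\item[(a)] For $d=0$, it is passive with supply rate $\nu_1^\top u_K$.
\end{itemize}
Suppose further that $\nu_1=0$, that $\gamma_\infty d=0$, and that the plant is $\gamma_\infty$-detectable.
\begin{itemize}
\item[(b)] Every solution with bounded $(x,u)$ exists on $\bR_+$ and satisfies $V(x)\to0$ and $\eta\to0$.
\item[(c)] If $d=0$ and $V>0$ in a punctured neighborhood of $x^*$, then $(x^*,u^*,0)$ is asymptotically stable, with neighborhoods that do not depend on $\sigma(0)$.
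\item[(d)] Let $\gamma_\infty=0$, and let $V$ be positive definite and radially unbounded. For all $r,\varepsilon>0$ there is $s_1$ such that every solution with $|x(0)-x^*|\le r$, $|d|\le r$, $\eta(0)=0$, and $\sigma(0)\ge s_1$ converges and satisfies $|\eta|\le\varepsilon$ at all times.
\item[(e)] Let $V$ be positive definite, let Assumption~\ref{asm:B} hold, and let $\Gamma$ be fast. Then every solution converges, for every initial condition and every $d\in\bR^m$.
\end{itemize}
\end{secthm}
\begin{IEEEproof}
(a) The function $W:=\Gamma(\sigma)S_K+H(\eta)\ge0$ satisfies
\begin{align*}
\dot W=\dot\gamma S_K+\gamma y_1-|u_K|_{K_2}^2+\nu_1^\top u_K\le\nu_1^\top u_K.
\end{align*}

(b) \emph{Step 1: the gain varies slowly.} Since $y_K$ is bounded and $A$ is Hurwitz, $\eta$ and $\dot\eta$ are bounded, and the solution exists on $\bR_+$. Let $\bar\gamma:=\lim\gamma(t)$. We claim that
\begin{align}\label{eq:slow}
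\sup_t|\chi|<\infty,\qquad\int_0^\infty\gamma\,dt=\infty,\qquad\frac{\dot\gamma}{\gamma}\to0.
\end{align}
The first two claims are clear if $\bar\gamma>0$. If $\bar\gamma=0$, then $\sigma\to\infty$. Take $L>0$ with $|y_K+d|\le L$. Lemma~\ref{lem}(a) with $\theta=bL\Gamma$ applies for large $t$ and shows that eventually $|\chi|\le bL$. The second claim then follows from $\dot\sigma=\gamma|\chi|$.

For the third claim, note that $\dot\gamma/\gamma=\Gamma'(\sigma)|\chi|$. If $\sigma\to\infty$, then $\Gamma'(\sigma)\to0$. If $\sigma$ is bounded, then $\bar\gamma>0$ and $\eta$ is integrable, so $\chi\to0$ by Barbalat's lemma. This proves~\eqref{eq:slow}. It also shows that
\begin{align}\label{eq:alt}
\bar\gamma=\gamma_\infty\quad\text{or}\quad\chi\to0.
\end{align}
Since $\gamma_\infty d=0$, we get $d^\top w=\gamma d^\top z\to0$ in both cases.

\emph{Step 2: long intervals with little dissipation.} The function $E$ is bounded, and the last term of~\eqref{eq:E} is integrable. The other two terms are nonpositive, so they are integrable too, and $E$ has a limit $E_\infty$. As $\gamma$ is bounded,
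\begin{align*}
\int_0^\infty\gamma q\,dt<\infty,\qquad q:=|\zeta|^2-y_1\ge0.
\end{align*}
For each integer $j\ge1$ there is $t_j\ge j$ with $\int_{t_j}^{t_j+j}q\,dt\le1/j$. Indeed, otherwise monotonicity of $\gamma$ and~\eqref{eq:slow} would give
\begin{align*}
\int_0^\infty\gamma q\,dt\ge\frac1j\sum_{k\ge2}\gamma(kj)=\infty.
\end{align*}

\emph{Step 3: a limiting solution.} We have
\begin{align}\label{eq:chi}
\dot\chi=A\chi-B(y_K+d)-(\dot\gamma/\gamma)\chi,
\end{align}
so $(x,\chi)$ is bounded and has a bounded derivative. By the Arzel\`a--Ascoli theorem, a subsequence of $(x,\chi)(t_j+\cdot)$ converges locally uniformly on $\bR_+$ to some $(\bar x,\bar z,\bar\zeta)$. Then $\bar x$ is a bounded solution of the plant for the input $u^*+\bar w$, where $\bar w:=\bar\gamma\bar z$. By~\eqref{eq:alt}, $\bar w=\gamma_\infty\bar z$.

Step~2 gives $\bar\zeta=0$ and $\bar y_1=0$. Passing to the limit in the integral form of~\eqref{eq:chi}, we find that $\bar z$ is constant and
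\begin{align*}
K_3\bar z+\bar y_K+d=0.
\end{align*}
Thus $\bar w$ and $\bar y_K$ are constant, and multiplication by $\gamma_\infty$ gives $K_3\bar w+\gamma_\infty\bar y_K=0$. Detectability yields $\bar w=0$ and $\bar x(t)\to x^*$.

\emph{Step 4: convergence.} For every $t\ge0$, the limit of $E(t_j+t)$ along the subsequence is
\begin{align*}
E_\infty&=S_K(\bar x(t),u^*+\bar w)+d^\top\bar w+\tfrac12\bar w^\top K_3\bar z\\
&=V(\bar x(t)).
\end{align*}
Letting $t\to\infty$ shows that $E_\infty=0$. Since $d^\top w\to0$, the nonnegative terms $S_K$ and $H(\eta)/\gamma$ both tend to zero. Hence $\eta\to0$, and $V(x)\to0$ by uniform continuity of $S_K$ on bounded sets.

(c) Let $\cN$ be a closed ball centered at $(x^*,u^*,0)$, so small that $S_K+H>0$ on $\cN$ except at the center. Let $\mu>0$ be the minimum of $S_K+H$ on $\partial\cN$. By (a),
\begin{align*}
W(t)\le W_0:=\Gamma(0)S_K(x(0),u(0))+H(\eta(0)).
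\end{align*}
The number $W_0$ does not depend on $\sigma(0)$ and is small near the center. We show that, for small $W_0$, we have $S_K+H<\mu$ as long as the solution is in $\cN$. The solution then never leaves $\cN$, and (b) gives convergence.

If $\gamma_\infty>0$, then $S_K+H\le(1+1/\gamma_\infty)W_0$, which suffices. If $\gamma_\infty=0$, let $L>0$ bound $|y_K|$ on $\cN$, and fix $s_1$ with
\begin{align*}
bL|\Gamma'(s_1)|\le a,\qquad c_0L^2\Gamma(s_1)\le\mu/2.
\end{align*}
Let $t_0\in[0,\infty]$ be the first time at which $\sigma\ge s_1$. For $t\le t_0$ we have $S_K\le W_0/\Gamma(s_1)$, also when $t_0=0$. At all times $H\le W_0$ and $N\le C\sqrt{W_0}$. Applying Lemma~\ref{lem}(b) from $t_0$ on, we obtain
\begin{align*}
S_K+H\le W_0+\frac{W_0}{\Gamma(s_1)}+CL\sqrt{W_0}+\frac\mu2,
\end{align*}
which is less than $\mu$ for small $W_0$.

(d) Let $v$ be the maximum of $V$ over $|x-x^*|\le r$. The set $\cN:=\{(x,u):V\le v+1,\ |w|\le1\}$ is compact. Put $L:=r+\max_\cN|h_K|$, and take $s_1$ with $bL|\Gamma'(s_1)|\le a$. On $\cN$ we have $|V-U|\le L|w|$. As long as the solution is in $\cN$, Lemma~\ref{lem} with $N(0)=0$ gives
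\begin{align*}
|\eta|\le bL\Gamma(s_1),\qquad V\le v+(c_0+b)L^2\Gamma(s_1).
\end{align*}
For large $s_1$, these bounds imply $|\eta|<\min\{1,\varepsilon\}$ and $V<v+1$. Hence the solution stays in $\cN$, and (b) applies.

(e) Take any solution and put $r:=|x(0)-x^*|+|w(0)|$. At all times $x\in\cR(r,\sigma)$ and $|w|\le r+\sigma$. Since $\Gamma$ is fast,
\begin{align}\label{eq:third}
|y_K+d|\le\rho(r,\sigma)+|d|\le C_1\gamma^{-1/3}
\end{align}
for some $C_1>0$. The forcing $\gamma(y_K+d)$ is therefore bounded. So $\eta$ is bounded, $\sigma$ grows at most linearly, and by (B1) the solution exists on $\bR_+$. If $\sigma$ is bounded, then so is $x$, again by (B1).

Suppose that $\sigma\to\infty$. Lemma~\ref{lem}(a) with $\theta=bC_1\Gamma^{2/3}$ shows that, for large $t$,
\begin{align*}
|\eta|\le C\gamma^{2/3},\qquad H(\chi)\le C\gamma^{-2/3}.
\end{align*}
In particular $u\to u^*$. By~\eqref{eq:E}, $\dot E\le-C\gamma^{-2/3}\dot\gamma$. Hence $E+3C\gamma^{1/3}$ is eventually nonincreasing, and $E$ is bounded above. The mean value theorem and~\eqref{eq:third} give, for large $t$,
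\begin{align*}
V(x)\le U+(\rho(r,\sigma)+|d|)|w|\le E+C\gamma^{1/3}.
\end{align*}
By (B2), $x$ is bounded in this case as well. Now (b) and positive definiteness of $V$ give convergence.
\end{IEEEproof}

For $\Gamma\equiv1$, statements (a) and (c) recover~\cite[Theorem~3.1(a),(c)]{KKS} with positive definite gains. For a fast $\Gamma$ and $d=0$, statements (c) and (e) together give global asymptotic stability.

\begin{secrem}\label{rem:sat}
Input constraints can be enforced for all initial states. Let $\psi:\bR^m\to\bR^m$ be of class $C^1$, with $\psi(0)=0$, $\psi'(0)$ invertible, and $\|\psi'\|\le1$. Regard $w$ as a controller state and apply $u=u^*+\psi(w)$. The resulting plant satisfies Assumption~\ref{asm:KP} with storage function $S_K(x,u^*+\psi(w))$ and output $\psi'(w)^\top y_K$. It has the same $V$, and it inherits $0$-detectability and (B2). Since $|\psi(w)|\le|w|$ and $|\dot u|\le|\dot w|$, neither $\cR$ nor $\rho$ increases. Thus, for $d=0$ and under the hypotheses of (e), feeding $\psi'(w)^\top y_K$ to~\eqref{eq:con} gives global asymptotic stability with the same $\Gamma$. The range of $\psi$ may be arbitrarily small. \red
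\end{secrem}

\subsection{Necessity of Detectability and Limits of Passive Controllers}
By an \emph{equilibrium preserving controller} we mean any causal rule that assigns an input $u(\cdot)$ to the measured signal $y_K+d$ and assigns $u\equiv u^*$ to the zero signal. It may be time-varying, discontinuous, or infinite-dimensional, and it may use a full model of the plant.

\begin{secthm}\label{thm:iff}
Let Assumptions~\ref{asm:KP} and~\ref{asm:B} hold, and let $V$ be positive definite. The following are equivalent.
\begin{itemize}
\item[(i)] The plant is $0$-detectable.
\item[(ii)] For all $K_1,K_2,K_3\succ0$, every fast $\Gamma$, and every $d$, all solutions of~\eqref{eq:esys},~\eqref{eq:con} with $\nu_1=0$ converge.
\item[(iii)] Some equilibrium preserving controller achieves $x(t)\to x^*$ along all closed-loop solutions, for every $x(0)$ and every $d$.
\end{itemize}
The implication (iii)$\Rightarrow$(i) needs only Assumption~\ref{asm:KP}.
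\end{secthm}
\begin{IEEEproof}
Theorem~\ref{thm:main}(e) shows that (i) implies (ii). A fast $\Gamma$ exists by Proposition~\ref{prop:fast}, and~\eqref{eq:con} with $\eta(0)=0$ is equilibrium preserving. So (ii) implies (iii).

Assume (iii), and take a plant solution with $u\equiv u^*$ and constant $y_K$. For $d=-y_K$ the measured signal is zero, so this solution is a closed-loop solution. Hence it tends to $x^*$.
\end{IEEEproof}

\begin{secrem}
Suppose that $y_K$ is the time derivative of a class $C^1$ function of $x$, as in~\cite[Definition~4.1]{KCFS}. A constant $y_K$ along a bounded solution is then zero. In this case the equivalence remains true when (iii) is required for $d=0$ only. \red
\end{secrem}

One might hope to obtain global convergence by changing only the controller's storage function, for example by adding a barrier. The next example shows that this is impossible in general, even without an offset.

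\begin{secex}
With $\vartheta:=x_1x_3^2-1-x_4^2$, consider
\begin{align*}
&\dot x_1=x_2,\qquad\dot x_2=u-x_1,\\
&\dot x_3=-\vartheta^2x_3,\qquad\dot x_4=-\vartheta^2x_4
\end{align*}
at $(x^*,u^*)=(0,0)$. Assumption~\ref{asm:KP} holds with
\begin{align*}
S_K&=\tfrac12\big((x_1-u)^2+x_2^2+x_4^2\big)+e^{-u}x_3^2,\\
y_1&=-\vartheta^2(x_4^2+2e^{-u}x_3^2),\\
y_K&=u-x_1-e^{-u}x_3^2.
\end{align*}
Here $V$ is a positive definite quadratic form and $(\partial V/\partial x)g=x_2$, so Assumption~\ref{asm:B} holds. If $u\equiv0$ and $y_1\equiv0$, then $x_3$ and $x_4$ are constant. If $y_K$ is constant too, then so is $x_1$, whence $x_1=x_2=0$. Then $\vartheta\ne0$, and $x=0$. The plant is thus $0$-detectable, and~\eqref{eq:con} with a fast $\Gamma$ stabilizes it globally.

Now take any controller $\dot\xi=\alpha(\xi,y_K)$, $u=k(\xi)$, defined on an open subset of a Euclidean space. Here $\alpha$ is continuous, $k$ is of class $C^1$, and $k(\xi_0)>0$ for some $\xi_0$. Suppose that it is passive, in the sense that $\dot H_c\le-y_K\dot u$ for a class $C^1$ function $H_c\ge0$. Suppose also that $H_c-\lambda k$ has compact sublevel sets for every $\lambda>0$. This class contains~\eqref{eq:old} with $\nu_1=0$ for all positive gains.

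The function $\varphi(\lambda):=\max_\xi(\lambda k(\xi)-H_c(\xi))$ is finite and convex on $(0,\infty)$, and it tends to infinity since $k(\xi_0)>0$. Choose a point $\lambda$ of differentiability with $\varphi(\lambda)\ge1$. On the compact set of maximizers, $k$ has the single value $\bar u=\varphi'(\lambda)$, and $\lambda\bar u\ge\varphi(\lambda)\ge1$. For $y_K\equiv-\lambda$, the quantity $\lambda k-H_c$ is nondecreasing, so this set is positively invariant. On the other hand, the plant with input $\bar u$ has an equilibrium with
\begin{align*}
x_1=\bar u,\quad x_2=0,\quad x_3^2=\lambda e^{\bar u},\quad x_4^2=\lambda\bar ue^{\bar u}-1,
\end{align*}
at which $y_K=-\lambda$. The closed loop therefore has a solution along which $x$ is a nonzero constant. \red
\end{secex}

\subsection{Differential Passivity based Controllers}
For differentially passive systems, the results of Section~\ref{sec:PP} remove most of the hypotheses. A condition on the linearization moreover keeps the gain from vanishing.

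\begin{secthm}\label{thm:DP}
Let Assumption~\ref{asm:DP} hold, and suppose that $M$ has nonpositive sectional curvature or that $V$ is radially unbounded. Consider~\eqref{eq:con} with $\nu_1=0$, any $K_1,K_2,K_3\succ0$, and a fast $\Gamma$. For constant $M$, one may take $\Gamma(s)=\gamma_0e^{-\kappa s}$ with any $\gamma_0,\kappa>0$.
\begin{itemize}
\item[(a)] All closed-loop solutions converge for every $d$ if and only if the plant is $0$-detectable. In that case $(x^*,u^*,0)$ is globally asymptotically stable for $d=0$.
\item[(b)] Let $d=0$, let $F_*$ be nonsingular, and let $(F_*,G_*)$ be stabilizable. Along every converging solution, $\sigma$ is bounded and the convergence is exponential, with a rate that may depend on the solution.
\end{itemize}
In particular, under the hypotheses of Proposition~\ref{prop:test}, all solutions converge, and they do so exponentially if $d=0$.
\end{secthm}
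\begin{IEEEproof}
(a) Necessity follows from Theorem~\ref{thm:iff}. Conversely, let the plant be $0$-detectable. At a zero of $f_*$ with $u=u^*$, we have $y_1=0$ and $y_K=0$ by~\eqref{eq:SK}. So $x^*$ is the only zero, and $V$ is positive definite. Assumption~\ref{asm:B} holds by Theorem~\ref{thm:geo}, (B2) being trivial if $V$ is radially unbounded. Now apply Theorem~\ref{thm:main}(c),(e).

(b) The proof of~\eqref{eq:slow} did not use detectability, so~\eqref{eq:slow} holds. Put $\tilde x:=x-x^*$ and $\xi:=(\tilde x,z,\zeta)$. Along the solution, $f(x,u)=\hat F(t)\tilde x+\gamma g(x)z$ with $\hat F(t)\to F_*$. By~\eqref{eq:SK} and~\eqref{eq:chi}, we can write $\dot\xi=\mathcal A(t)\xi$ and $q=\xi^\top\mathcal Q(t)\xi$, where both matrices have limits. With $M_*:=M(x^*)$ and $Q_*:=Q(x^*,u^*)$, the limit system is
\begin{align*}
&\dot{\tilde x}=v:=F_*\tilde x+\bar\gamma G_*z,\qquad\dot z=\zeta,\\
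&K_1\dot\zeta=-K_2\zeta-K_3z-G_*^\top M_*v,\\
&q=|\zeta|^2+v^\top Q_*v.
\end{align*}

We claim that only its zero solution has $q=0$ on $[0,1]$. Such a solution has $q\equiv0$ by analyticity. Then $z$ is constant, $\dot v=F_*v$, $Q_*v=0$, and $G_*^\top M_*v=-K_3z$. So $\dot v$ lies in the largest $F_*$-invariant subspace of $\ker Q_*\cap\ker(G_*^\top M_*)$. Suppose that this subspace contains a complex eigenvector $e$ with eigenvalue $\lambda$. From $(M_*F_*+F_*^\top M_*)e=0$ we get ${\rm Re}\,\lambda=0$ and $F_*^\top M_*e=-\lambda M_*e$. Together with $G_*^\top M_*e=0$, this contradicts stabilizability. Hence $F_*v=\dot v=0$, which gives in turn $v=0$, $z=0$, and $\tilde x=0$.

By the claim and continuous dependence on the coefficients, the actual solution satisfies, for all large $t$,
\begin{align*}
\int_t^{t+1}q\,ds\ge c|\xi(t)|^2,\qquad\max_{[t,t+1]}|\xi|\le C|\xi(t)|.
\end{align*}
By~\eqref{eq:E} and~\eqref{eq:slow}, $\dot E\le-c\gamma q+o(1)\gamma|\xi|^2$ and $\gamma(t+1)/\gamma(t)\to1$. Therefore, for large $t$,
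\begin{align}\label{eq:drop}
E(t)-E(t+1)\ge c\gamma(t)|\xi(t)|^2.
\end{align}
We also have $0\le E\le C|\xi|^2$. As in {\L}ojasiewicz's finite length argument, factoring the left-hand side of~\eqref{eq:drop} as a difference of squares gives
\begin{align*}
\sigma(t+1)-\sigma(t)&\le C\gamma(t)|\xi(t)|\\
&\le C\big(\sqrt{E(t)}-\sqrt{E(t+1)}\big).
\end{align*}
The sum over unit intervals telescopes, so $\sigma$ is bounded and $\bar\gamma>0$. Now~\eqref{eq:drop} yields $E(t+1)\le(1-c)E(t)$ and $|\xi(t)|^2\le CE(t)$ for large $t$. This is exponential convergence.
\end{IEEEproof}

\section{Example}\label{sec:Ex}
The normalized DC-Zeta converter of~\cite[Section~IV]{KKS} is
\begin{align*}
\dot x_1&=u-(1-u)x_2,\\
\dot x_2&=(1-u)x_1-ux_3,\\
\alpha_1\dot x_3&=u(1+x_2)-x_4,\\
\alpha_2\dot x_4&=x_3-x_4/\alpha_3,
\end{align*}
with $\alpha_1,\alpha_2,\alpha_3>0$. For each $u\ne1$ it has the equilibrium
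\begin{align*}
\bar x(u)=(v^2/\alpha_3,\ v,\ v/\alpha_3,\ v),\qquad v=u/(1-u).
\end{align*}
Fix $u^*\in(0,1)$ and $x^*=\bar x(u^*)$. Assumption~\ref{asm:DP} holds with $M={\rm diag}\{1,1,\alpha_1,\alpha_2\}$ and $Q={\rm diag}\{0,0,0,1/\alpha_3\}$. The output~\eqref{eq:SK} is the one used in~\cite{KKS}:
\begin{align*}
y_K=(1+x_2)(\dot x_1+\dot x_3)-(x_1+x_3)\dot x_2.
\end{align*}

First, we show that the fixed gain controller~\eqref{eq:old} with $\nu_1=0$ is not globally stabilizing. The function $S_K+H$ is nonincreasing along its solutions. At $u=1$ we have $\dot x_1=1$, and hence
\begin{align*}
S_K+H\ge\mu:=\tfrac12+\tfrac12K_3(1-u^*)^2.
\end{align*}
The open set $\{u>1,\ S_K+H<\mu\}$ is therefore positively invariant. It contains $(\bar x(u),u,0)$ for all $u>1$ close to $1$, and no solution in it has $u\to u^*$. This contradicts the global claim in~\cite[Section~IV]{KKS}, although not the local theorem there. The values $u>1$ are not physical duty ratios, but they belong to the state space for which that claim is made.

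Second, consider~\eqref{eq:con} with $\Gamma(s)=e^{-s}$. We have $\det(MF_*)=(1-u^*)^2\ne0$. An eigenvector $e$ of $F_*$ with an imaginary eigenvalue would satisfy $Qe=0$, that is, $e_4=0$. The fourth, third, and second rows would then give $e_3=e_2=e_1=0$. So $F_*$ is Hurwitz. By Theorem~\ref{thm:DP}, every closed-loop solution converges, for all positive gains, all parameters, and all offsets, and it does so exponentially if $d=0$. For $d=0$, Remark~\ref{rem:sat} with $\psi(w)=\delta\tanh(w/\delta)$ and $0<\delta\le\min\{u^*,1-u^*\}$ gives global asymptotic stability with $0<u<1$.

Finally, the same controller handles the unloaded converter, $1/\alpha_3=0$. This plant is lossless, so the constant input $u^*$ does not stabilize it asymptotically. The matrix $MF_*$ is nonsingular and skew-symmetric, and $G_*^\top Me=(e_1+e_3)/(1-u^*)$. Stabilizability can thus fail only if $F_*e=\lambda e$ for some $e\ne0$ with $e_3=-e_1$. These equations force
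\begin{align*}
e=e_2(\lambda,\,1,\,-\lambda,\,-1/\alpha_2),\qquad\lambda^2=u^*-1,
\end{align*}
and $\alpha_1(1-u^*)=u^*+1/\alpha_2$. Unless the last equality holds, Proposition~\ref{prop:test} applies, and the convergence conclusions above remain valid. For the values $\alpha_1=\alpha_2=1$ of~\cite{KKS}, this covers every $u^*\in(0,1)$.

\section{Conclusion}\label{sec:con}
One adaptive gain lets Krasovskii PBC work under detectability at the nominal input alone. With a positive definite $V$ and conditions (B1) and (B2), this detectability is necessary and sufficient for global convergence under arbitrary constant offsets. For differentially passive systems with a complete metric of nonpositive curvature, the equivalence needs no further assumption on the plant.

Two questions remain open. We do not know whether the curvature condition can be dropped when $V$ is not radially unbounded. Also, a nonzero offset is rejected only by letting the gain tend to zero, and persistent noise can have the same effect. No convergence rate under an offset and no robustness to such noise are claimed here.

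\end{document}
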